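# The postulates of forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Duque et al. model the forgetting of a propositional formula by falsifying one of its prime implicates, and ask how this relates to belief contraction. We study the postulates obeyed by the propositional knowledge that survives every such way of forgetting. A postulate is a schematic law, required to hold for all formulas over an infinite supply of atoms. For one act of forgetting from one consistent knowledge state, which is the format of the AGM theory, we give a representation theorem and a complete list of postulates. In particular, every AGM contraction of a consistent theory in a finite language is an instance of forgetting, after translation into a larger vocabulary.

No such list exists in the format of Katsuno and Mendelzon, where postulates compare knowledge states given by formulas. There the valid postulates are not recursively enumerable, even without iteration. This holds for every operator between Winslett's erasure and the forgetting of all relevant atoms. A second argument gives the same result for the operators of Dalal, Satoh, Borgida and Forbus. We also show that the schematic validities of the modal logic of uniform forgetting are not recursively enumerable.

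## 1 Introduction

An operation on knowledge can be described by a construction or by the postulates it obeys, and the central results on belief change connect the two. This was done for contraction by Alchourrón, Gärdenfors and Makinson [1] and Grove [12], and for update and erasure by Katsuno and Mendelzon [16]. The constructions in these results have a free parameter, typically an ordering of the possibilities. Other operators have no such parameter and take their notion of small change from the atoms of the language. They include Winslett's update [21], Dalal's revision (see [8]) and the forgetting of atoms [18, 7].

The forgetting of complex propositions, introduced by Fernández-Duque, Nepomuceno-Fernández, Sarrión-Morrillo, Soler-Toscano and Velázquez-Quesada [9], is of the second kind. To forget $\pi$, an agent picks a prime implicate of $\pi$ and adds copies of her possibilities in which that clause fails. The resulting logic has a complete axiomatization, but its axioms inspect the clauses of $\pi$. They do not say which laws hold whatever $\pi$ may be. The paper closes by asking for a comprehensive comparison with belief contraction, and possibly a unification.

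Earlier comparisons of this sort mostly test an operator against a given list of postulates. Herzig and Rifi [14] do so for many update operators. Delgrande, Jin and Pelletier [6] do so for a compositional update that, like the operation of [9], overwrites valuations by implicants. Recent examples are [3], on forgetting formulas and atoms, and [4], on contraction in Kripke models. The closest negative results concern revision based on an arbitrary distance. Lehmann, Magidor and Schlechta [17] characterize it by an infinite recursive family of conditions, and Ben-Naim [5], extending work of Schlechta, rules out finite characterizations of a certain form.

This paper considers the set of *all* valid postulates. The answer depends on what a postulate may mention.

1. For one act of forgetting from one consistent state, the postulates are generated by closure, extensionality, inclusion, recovery, one instance of vacuity and a joint form of success. Every AGM contraction of a consistent theory in a finite language can be realized by forgetting, using additional atoms (Theorem 1 and its corollaries).
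2. If states are given by formulas and may be compared, the valid postulates are not recursively enumerable. So no effective system, finite or infinite, derives exactly them. This holds for every operator that loses at least as much as Winslett's erasure and changes only atoms on which the forgotten formula depends (Theorem 2).
3. The schematic validities of the modal logic of [9] are not recursively enumerable either (Theorem 3).
4. Measuring change by Hamming distance does not help. The second result also holds for the operators of Dalal and Forbus, and for those of Satoh and Borgida (Theorem 4).

The negative results need infinitely many atoms. Over one fixed finite language, a postulate can be checked by exhaustion.

**Layout of the paper.** Section 2 defines the operators and the two formats of postulates. Section 3 compares forgetting with contraction. Section 4 proves the main negative result. Section 5 treats the modal language, and Section 6 other measures of change.

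## 2 Basic definitions

Fix a countably infinite set of atoms. For valuations $w,v$, let $w\triangle v$ be the set of atoms on which they differ. Let $w^p$ be $w$ with the value of $p$ reversed, and write $\pi(w)$ for the truth value of $\pi$ at $w$. An atom $p$ is *essential* for $\pi$ if $\pi(w)\ne\pi(w^p)$ for some $w$. The essential atoms form a finite set $E(\pi)$, and they determine the value of $\pi$.

A valuation $u$ lies *between* $w$ and $v$ if $w\triangle u\subseteq w\triangle v$. We call $v$ a *minimal change of $w$ into $\chi$* if $v$ is the only model of $\chi$ between $w$ and $v$.

A *term* is a finite consistent set of literals, read conjunctively. A *prime implicant* of $\chi$ is an inclusion-minimal term that entails $\chi$, and $\mathcal I(\chi)$ is the set of these. Thus $\mathcal I(\top)=\{\varnothing\}$ and $\mathcal I(\bot)=\varnothing$. For a term $\tau$, let $\tau w$ be the valuation that satisfies $\tau$ and agrees with $w$ on all other atoms. Falsifying a prime implicate of $\pi$ is the same as applying a member of $\mathcal I(\neg\pi)$.

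We recall the modalities of [9] in this notation. Given a Kripke model and terms $\tau_1,\dots,\tau_k$, replace each world $x$ by copies $(x,0),\dots,(x,k)$. The copy $(x,0)$ keeps the valuation of $x$, and $(x,i)$ has that valuation overwritten by $\tau_i$. Every copy of $x$ sees exactly the copies of the successors of $x$.

- $[\dagger\pi]\varphi$ (*forgetting* $\pi$) holds at $x$ if $\varphi$ holds at $(x,0)$ for every choice of a single term $\tau_1\in\mathcal I(\neg\pi)$.
- $[\ddagger\pi]\varphi$ (*forgetting whether* $\pi$) holds at $x$ if $\varphi$ holds at $(x,0)$ for every choice of two terms $\tau_1\in\mathcal I(\neg\pi)$ and $\tau_2\in\mathcal I(\pi)$.

A *state* is a set of valuations. The state at a world consists of the valuations of its successors. We identify a formula with its set of models where convenient, and put $\tau S=\{\tau w:w\in S\}$.

**Definition 1.** For a state $S$ and a formula $\pi$, let
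$$S\dagger\pi=S\cup\bigcup_{\tau\in\mathcal I(\neg\pi)}\tau S,\qquad S\ddagger\pi=(S\dagger\pi)\cup(S\dagger\neg\pi).$$

Let $\pi$ be contingent, $\psi$ propositional and $S$ the state at $x$. Then $[\dagger\pi]\Box\psi$ holds at $x$ if and only if $S\dagger\pi\models\psi$, and likewise for $\ddagger$. The strong and dependent variants of forgetting whether in [9] also give $S\ddagger\pi$. For tautologies and contradictions, Definition 1 leaves the state unchanged.

An *operator* $\div$ assigns a formula $\kappa\div\pi$ to any two formulas $\kappa,\pi$. Both $\dagger$ and $\ddagger$ give computable operators. We compare them with two others.

- *Winslett's erasure* $\kappa\div_W\pi$ has as models those of $\kappa$, together with their minimal changes into $\neg\pi$ [21, 16].
- *Forgetting the atoms*, $\kappa\div_F\pi$, has as models the valuations that agree outside $E(\pi)$ with some model of $\kappa$ [18].

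**Lemma 1.** *If $v$ is a minimal change of $w$ into $\chi$, then $v=\tau w$ for some $\tau\in\mathcal I(\chi)$. Moreover,*
$$\kappa\div_W\pi\ \models\ \kappa\dagger\pi\ \models\ \kappa\ddagger\pi\ \models\ \kappa\div_F\pi .$$

*Proof.* Take $\tau\in\mathcal I(\chi)$ true at $v$. Then $\tau w$ is a model of $\chi$ between $w$ and $v$, so it equals $v$. This gives the first entailment, and the second is immediate. The third holds because prime implicants contain only essential atoms. ∎

A *schema* is a Boolean combination of variables. A *substitution* replaces the variables by propositional formulas.

**Definition 2.** An *AGM-style postulate* is a Boolean combination of statements
$$\models\beta,\qquad K\models\beta,\qquad K\dagger\alpha\models\beta,$$
where $\alpha,\beta$ are schemas and $K$ is a fixed symbol. It is *valid* if it is true for every substitution and every non-empty state $K$.

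A *KM-style postulate* is a Boolean combination of entailments. Each side of an entailment is a Boolean combination of schemas and of expressions $\alpha\div\gamma$, with $\alpha,\gamma$ schemas. The postulate is *valid for* $\div$ if it is true for every substitution.

Neither format allows nested operators. The eight AGM postulates for contraction can be written in the first. A typical postulate of the second kind is $(\alpha\vee\beta)\div\gamma\models(\alpha\div\gamma)\vee(\beta\div\gamma)$.

## 3 Forgetting and belief contraction

A postulate distinguishes only finitely many kinds of valuations. We call these kinds *colours*.

**Definition 3.** A *profile* is a triple $(\Omega,B,f)$, where $\Omega$ is a finite set of colours, $\varnothing\neq B\subseteq\Omega$ and $f:\mathcal P(\Omega)\to\mathcal P(\Omega)$.

A *colouring* is a map $c$ from the valuations onto $\Omega$ that depends on finitely many atoms. For $A\subseteq\Omega$, let $\chi_A$ be a formula defining $c^{-1}(A)$. A colouring $c$ and a state $S$ *realize* the profile if $B=c(S)$ and, for every $A$,
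$$f(A)=c(S\dagger\neg\chi_A)=B\cup\bigcup_{\tau\in\mathcal I(\chi_A)}c(\tau S).$$

So $B$ is what the agent initially considers possible. The set $f(A)$ is what she considers possible after giving up the proposition whose counterexamples are $A$. Profiles are the usual semantic description of operations on a consistent theory in a finite language that satisfy closure and extensionality.

**Example 1.** Give colour 0 to the models of $p$, colour 1 to those of $\neg p\wedge q$, and colour 2 to the rest. The states $p\wedge q$ and $p\wedge\neg q$ both have $B=\{0\}$. Forgetting $p$ adds only colour 1 in the first state and only colour 2 in the second. Thus distinctions that the colours do not record can act as a plausibility ordering.

The next lemma exploits this. It builds a colouring that follows a given order, with one prescribed exception.

**Lemma 2.** *Let $\Omega$ be linearly ordered and let $k\in A\subsetneq\Omega$. There are a colouring $c$, a valuation $w$ and a term $\tau_0\in\mathcal I(\chi_A)$ such that $c(\tau_0w)=k$, while*
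$$c(\tau w)=\min A'\quad\text{whenever }\tau\in\mathcal I(\chi_{A'})\text{ and }(A',\tau)\ne(A,\tau_0).$$
*In particular, $c(w)=\min\Omega$.*

*Proof.* Take a non-empty finite set $U$ of *base atoms*, and let $\mathbf 0,\mathbf 1$ be the two constant assignments to $U$. With $U$ large enough, there is a surjection $c_0:\{0,1\}^U\to A$ with $c_0(\mathbf 0)=k$.

Add an atom $s_{i,j,e}$, called a *switch*, for every $i\in\Omega$, $j\in\Omega\setminus A$ and $e\in\{\mathbf 0,\mathbf 1\}$. Consider a valuation $v$ with base part $u$. A switch $s_{i,j,e}$ that is true at $v$ is *working* if $u\ne e$, and *jammed* if $u=e$. Define $c(v)$ to be:

- the least first index $i$ of a working switch, if there is one;
- otherwise, the least second index $j$ of a jammed switch, if there is one;
- otherwise, $c_0(u)$.

A single working switch can produce any colour, so $c$ is onto. Let $w$ have base part $\mathbf 0$ and make every switch true.

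Let $\tau_0$ say that all switches are false. It entails $\chi_A$. If the literal $\neg s_{i,j,e}$ is dropped, the term has a model in which this switch is jammed and all others are false, and that model has colour $j\notin A$. Hence $\tau_0$ is prime. Also $c(\tau_0w)=c_0(\mathbf 0)=k$.

Now take any other pair $(A',\tau)$ with $\tau\in\mathcal I(\chi_{A'})$, and put $i=\min A'$. Making a switch $s_{i,j,e}$ true in a valuation either preserves its colour, changes it to $i$, or changes it to $j$. The last alternative is needed only if the base part is $e$ and no switch is working. We choose $j$ and $e$ so that:

$(*)$ the base part of $\tau w$ is not $e$, and making $s_{i,j,e}$ true in any model of $\tau$ leaves the colour in $A'$.

If $\tau$ mentions a base atom, it excludes one of $\mathbf 0,\mathbf 1$. Take that one for $e$, with any $j$. Otherwise the base part of $\tau w$ is $\mathbf 0$. We then take $e=\mathbf 1$ and distinguish three cases.

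- If $A'\not\subseteq A$, take $j\in A'\setminus A$.
- Suppose $A'\subseteq A$ and $\tau$ requires some switch to be true. Every model of $\tau$ has a true switch and a colour in $A$, so it has a working switch. Any $j$ will do.
- Suppose $A'\subseteq A$ and $\tau$ requires no switch to be true. Then $\tau\subseteq\tau_0$ and $\tau$ entails $\chi_A$, so $\tau=\tau_0$. Since $c_0$ is onto $A$, also $A'=A$. This is the excluded pair.

By $(*)$, the literal $\neg s_{i,j,e}$ is not in $\tau$, since otherwise it could be dropped. So this switch is true at $\tau w$, and by $(*)$ it is working. Hence $c(\tau w)\le i$. As $c(\tau w)\in A'$, equality follows. The last assertion is the case $A'=\Omega$, $\tau=\varnothing$. ∎

**Lemma 3.** *If $(\Omega,B_1,f_1)$ and $(\Omega,B_2,f_2)$ are realizable, so is $(\Omega,B_1\cup B_2,f)$, where $f(A)=f_1(A)\cup f_2(A)$.*

*Proof.* Take realizations $(c_1,S_1)$ and $(c_2,S_2)$ whose colourings depend on disjoint finite sets of atoms $P_1,P_2$. Let $z$ be another atom. Put $c(v)=c_1(v)$ if $z$ is true at $v$, and $c(v)=c_2(v)$ otherwise. Let $S$ consist of the valuations that agree on $P_1$ with a member of $S_1$ and on $P_2$ with a member of $S_2$. Then $c(S)=B_1\cup B_2$, which settles the cases $A=\varnothing$ and $A=\Omega$.

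For any other $A$, we have $\chi_A\equiv(z\wedge\chi^1_A)\vee(\neg z\wedge\chi^2_A)$, where $\chi_A^i$ defines $c_i^{-1}(A)$. Both $\chi_A^i$ are contingent. The prime implicants of $\chi_A$ are therefore exactly the terms
$$\{z\}\cup\tau_1,\qquad\{\neg z\}\cup\tau_2,\qquad\tau_1\cup\tau_2\qquad(\tau_i\in\mathcal I(\chi^i_A)).$$
Applied to $S$, they give the colour sets $c_1(\tau_1S_1)$, $c_2(\tau_2S_2)$ and the union of these two, respectively. ∎

**Theorem 1.** *A profile $(\Omega,B,f)$ is realizable if and only if:*

1. *$B\subseteq f(A)\subseteq B\cup A$ for every $A$;*
2. *$f(\Omega)=B$; and*
3. *there is a linear order on $\Omega$ such that $\min A\in f(A)$ for every non-empty $A$.*

*Proof.* Let $(c,S)$ realize the profile. Conditions 1 and 2 are immediate. For condition 3, fix $w\in S$. Order the colours $k$ by the least size of $w\triangle v$ with $c(v)=k$, breaking ties arbitrarily. A nearest valuation of colour $\min A$ is a minimal change of $w$ into $\chi_A$. By Lemma 1, its colour is in $f(A)$.

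Conversely, assume the three conditions. The case $|\Omega|=1$ is trivial, so let $|\Omega|\ge2$. For $b\in B$, let $<_b$ be the given order with $b$ moved to the front. By condition 1, this order also satisfies condition 3.

Consider the triples $(b,A,k)$ with $b\in B$, $A\ne\Omega$ and $k\in A\cap f(A)$. Every $b\in B$ occurs in such a triple, by condition 3. For each triple apply Lemma 2 to $<_b$, $A$ and $k$, and take the state $\{w\}$. This realizes a profile $(\Omega,\{b\},g)$ with $k\in g(A)$ and $g(A')\subseteq f(A')$ for all $A'$. By Lemma 3, the union of these finitely many profiles is realizable. By conditions 1 and 2, that union is $(\Omega,B,f)$. ∎

Condition 3 is a form of what choice theory calls subrationalizability [19]. Although forgetting is defined without an ordering, this much of an ordering is always present. Conversely, every ordering can be simulated.

**Corollary 1.** *Every contraction of a consistent theory in a finite language that satisfies the eight AGM postulates is realizable by forgetting.*

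*Proof.* By Grove's theorem [12], there is a total preorder on the valuations of that language, with $B$ as its set of minimal elements, such that $f(A)$ consists of $B$ and the minimal elements of $A$. Conditions 1 and 2 hold. Any linear order refining the preorder gives condition 3. ∎

We now state Theorem 1 in terms of postulates. Given a profile, assign subsets of $\Omega$ to the variables. Read $\models\beta$, $K\models\beta$ and $K\dagger\alpha\models\beta$ as saying that $\beta$ holds throughout $\Omega$, $B$ and $f(A)$ respectively, where $A$ is the set on which $\alpha$ fails. The profile *satisfies* a postulate if the postulate is true under every assignment. A postulate *follows from* others if every profile satisfying them satisfies it.

**Corollary 2.** *An AGM-style postulate is valid if and only if it follows from the postulates below. Validity is decidable.*

- *Inclusion: if $K\dagger\alpha\models\beta$, then $K\models\beta$.*
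- *Recovery: if $K\models\beta$, then $K\dagger\alpha\models\alpha\to\beta$.*
- *Vacuity for $\bot$: if $K\models\beta$, then $K\dagger\bot\models\beta$.*
- *Joint success, for each $n\geq1$: if $K\dagger\alpha_i\models\beta_i$ for $i=1,\dots,n$ and $\models\bigwedge_i(\alpha_i\vee\beta_i)\to\bigwedge_i\alpha_i$, then $\models\bigwedge_i\alpha_i$.*

For $n=1$, joint success is the usual success postulate.

*Proof.* The first three postulates express conditions 1 and 2. We show that joint success expresses condition 3.

Assume condition 3 and $K\dagger\alpha_i\models\beta_i$ for all $i$. Let $\alpha_i$ fail exactly on $A_i$, and suppose that $Z=\bigcup_iA_i$ is non-empty. Put $k=\min Z$. For each $i$, either $k\notin A_i$ or $k=\min A_i\in f(A_i)$. So $k$ satisfies every $\alpha_i\vee\beta_i$ but not $\bigwedge_i\alpha_i$. This proves joint success.

Conversely, assume joint success and let $\varnothing\ne Z\subseteq\Omega$. Let the $A_i$ list the subsets of $Z$. Let $\alpha_i$ fail exactly on $A_i$, and let $\beta_i$ hold exactly on $f(A_i)$. Joint success gives $k\in Z$ such that $k\in f(A)$ whenever $k\in A\subseteq Z$. Start with $Z=\Omega$, put such a $k$ first, and repeat on the remaining colours. The resulting order satisfies condition 3.

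A substitution and a non-empty state realize a profile: colour each valuation by the truth values of the substituted formulas. Conversely, an assignment in a realized profile gives a substitution, by sending each set $A$ to $\chi_A$. Both passages preserve the truth of postulates, so Theorem 1 gives the equivalence. For a postulate with $r$ variables it suffices to inspect profiles with at most $2^r$ colours, which gives decidability. ∎

**Proposition 1.** *Some contractions satisfying the six basic AGM postulates are not realizable. No finite set of valid AGM-style postulates implies all the valid ones.*

*Proof.* For $n\ge3$, let $\Omega=\{b\}\cup\mathbb Z_n$ and $B=\{b\}$. Put $f(A)=B$ if $b\in A$, put $f(\{i,i+1\})=\{b,i+1\}$, and put $f(A)=B\cup A$ otherwise. The six basic postulates hold. Condition 3 fails at $\{i,i+1\}$, where $i$ is the first member of $\mathbb Z_n$ in the proposed order.

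Changing any one value $f(\{i,i+1\})$ to $\{b,i,i+1\}$ makes the profile realizable, with the order $b<i<i-1<\dots<i+1$. An assignment to $r$ variables defines at most $2^{2^r}$ sets. If $n$ is larger than this, some pair $\{i,i+1\}$ is not among them, and changing $f$ there affects no statement. So the original profile satisfies every valid postulate with at most $r$ variables, but violates joint success. ∎

## 4 Comparing knowledge states

The construction above controls forgetting at a few chosen valuations. A KM-style postulate can speak of all models of a formula and of its negation. We first show that this is enough to say that two formulas have no essential atom in common.

Throughout this section, $\div$ is any operator such that, for all $\kappa$ and $\pi$,
$$\kappa\div_W\pi\ \models\ \kappa\div\pi\ \models\ \kappa\div_F\pi.\tag{1}$$
By Lemma 1, both $\dagger$ and $\ddagger$ qualify. Let $\mathrm{Ind}(\alpha,\mu)$ be the conjunction of
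$$\alpha\div\mu\models\alpha,\quad\ \alpha\div\neg\mu\models\alpha,\quad\ \neg\alpha\div\mu\models\neg\alpha,\quad\ \neg\alpha\div\neg\mu\models\neg\alpha .$$

**Lemma 4.** *For formulas $\alpha$ and $\mu$, $\mathrm{Ind}(\alpha,\mu)$ holds if and only if $E(\alpha)\cap E(\mu)=\varnothing$.*

*Proof.* If the two sets are disjoint, the four statements follow from the second entailment in (1).

Assume $\mathrm{Ind}(\alpha,\mu)$. By the first entailment in (1), a minimal change that reverses the value of $\mu$ never alters the value of $\alpha$. Suppose that $p$ is essential for both formulas. Choose $w,z$ with
$$\alpha(w)\ne\alpha(w^p),\qquad\mu(z)\ne\mu(z^p),$$
and with $w\triangle z$ finite and of least possible size. Then $p\notin w\triangle z$, since otherwise $z^p$ could replace $z$. Also $w\neq z$, since otherwise $w^p$ would be a minimal change reversing both formulas.

Let $J$ be the set of valuations between $w$ and $z$. By the choice of $w,z$, every $u\in J$ satisfies
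$$\alpha(u)=\alpha(u^p)\ \text{ if }u\ne w,\qquad\mu(u)=\mu(u^p)\ \text{ if }u\ne z.\tag{2}$$

Suppose first that $\mu(v)\ne\mu(w)$ for some $v\in J\setminus\{z\}$. Take such a $v$ nearest to $w$. It is a minimal change of $w$ reversing $\mu$. By (2), $v^p$ is a minimal change of $w^p$ reversing $\mu$. Therefore
$$\alpha(w)=\alpha(v)=\alpha(v^p)=\alpha(w^p),$$
a contradiction.

Otherwise, by (2), exactly one valuation $v$ in the subcube $J\cup\{u^p:u\in J\}$ has $\mu(v)\ne\mu(w)$. It is either $z$ or $z^p$. This $v$ is a minimal change reversing $\mu$ both of $w$ and of $w^p$. So $\alpha(w)=\alpha(v)=\alpha(w^p)$, again a contradiction. ∎

Disjoint blocks of atoms can serve as independent coordinates. This allows a tiling argument of the kind familiar from many-dimensional modal logic [10].

A *tile system* is a finite set $T$ with relations $H,V\subseteq T\times T$. It *tiles a torus* if, for some $m,n\ge1$, there is a map $F:\mathbb Z_m\times\mathbb Z_n\to T$ such that, for all $a,b$,
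$$(F(a,b),F(a+1,b))\in H,\qquad(F(a,b),F(a,b+1))\in V.$$
One may take $m=n$ by passing to a common multiple. The problem whether a tile system tiles a torus is $\Sigma^0_1$-complete [13].

**Theorem 2.** *If $\div$ satisfies (1), the set of KM-style postulates valid for $\div$ is $\Pi^0_1$-hard, and hence not recursively enumerable. If $\div$ is computable, this set is $\Pi^0_1$-complete.*

*Proof.* For a computable operator, a counterexample can be found by enumerating substitutions. This gives the upper bound.

For the lower bound, let $(T,H,V)$ be a tile system. Use variables $x_i$, $y_j$, $\mathit{right}_i$, $\mathit{up}_j$ and $t_{ij}$, for $i,j\in\{0,1\}$ and $t\in T$. Let $P$ be the postulate saying that the following premises, taken for all indices, imply $x_0\wedge x_1\wedge y_0\wedge y_1\models\bot$.

- (a) $\mathrm{Ind}(x_i,y_j)$, $\mathrm{Ind}(\mathit{right}_i,y_j)$ and $\mathrm{Ind}(\mathit{up}_j,x_i)$.
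- (b) $\mathrm{Ind}(t_{ij},x_{1-i})$ and $\mathrm{Ind}(t_{ij},y_{1-j})$.
- (c) $x_{1-i}\models\mathit{right}_i\div\neg x_{1-i}$ and $y_{1-j}\models\mathit{up}_j\div\neg y_{1-j}$.
- (d) $\top\models\bigvee_{t\in T}t_{ij}$.
- (e) $\mathit{right}_i\wedge t_{ij}\wedge t'_{1-i,j}\models\bot$ for $(t,t')\notin H$.
- (f) $\mathit{up}_j\wedge t_{ij}\wedge t'_{i,1-j}\models\bot$ for $(t,t')\notin V$.

We show that $P$ is invalid if and only if the system tiles a torus.

*From a tiling to a counterexample.* Let $F$ tile $\mathbb Z_n\times\mathbb Z_n$. Take four disjoint non-empty finite blocks of atoms $X_0,X_1,Y_0,Y_1$. For each block, fix a surjection from its truth assignments onto $\mathbb Z_n$. A valuation then determines four numbers $a_0,a_1,b_0,b_1$. Substitute as follows:

- $x_i$ and $y_j$ are the conjunctions of the atoms in $X_i$ and in $Y_j$;
- $\mathit{right}_i$ says that $a_{1-i}=a_i+1$, and $\mathit{up}_j$ says that $b_{1-j}=b_j+1$;
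- $t_{ij}$ says that $F(a_i,b_j)=t$.

Premises (a) and (b) hold by Lemma 4. Premises (d)–(f) hold because $F$ is a tiling.

For (c), let $w\models x_{1-i}$. Change $w$ within $X_{1-i}$ to a model $v$ of $\mathit{right}_i$. The unique minimal change of $v$ into $x_{1-i}$ is $w$. So $w\models\mathit{right}_i\div\neg x_{1-i}$, by (1). The other half of (c) is symmetric. The conclusion of $P$ fails at the valuation making all atoms true.

*From a counterexample to a tiling.* Fix a substitution that satisfies the premises and refutes the conclusion. We identify each variable with the formula substituted for it. Put $X_i=E(x_i)$ and $Y_j=E(y_j)$, and let $X=X_0\cup X_1$ and $Y=Y_0\cup Y_1$. By (a) and Lemma 4, $X$ and $Y$ are disjoint, $\mathit{right}_i$ does not depend on $Y$, and $\mathit{up}_j$ does not depend on $X$.

Since $x_{1-i}$ is satisfiable, any valuation can be changed within $X_{1-i}$ to a model of $x_{1-i}$. By (c) and the second entailment in (1), it can then be changed within $X_{1-i}$ to a model of $\mathit{right}_i$.

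Fix a valuation $w$ and put $u_0=w$. For $a\ge0$ and $i=a\bmod2$, obtain $u_{a+1}\models\mathit{right}_i$ by changing $u_a$ within $X_{1-i}$. Likewise put $v_0=w$ and, for $j=b\bmod2$, obtain $v_{b+1}\models\mathit{up}_j$ by changing $v_b$ within $Y_{1-j}$.

Let $w_{a,b}$ agree with $u_a$ on $X$, with $v_b$ on $Y$, and with $w$ elsewhere. Fix an ordering of $T$. Let $F(a,b)$ be the first tile $t$ with $w_{a,b}\models t_{ij}$, where $i=a\bmod 2$ and $j=b\bmod2$. Such a tile exists by (d).

Let $t=F(a,b)$ and $t'=F(a+1,b)$. The valuation $w_{a+1,b}$ satisfies:

- $t'_{1-i,j}$, by the definition of $F$;
- $\mathit{right}_i$, because it differs from $u_{a+1}$ only within $Y$;
- $t_{ij}$, by (b) and Lemma 4, because it differs from $w_{a,b}$ only within $X_{1-i}$.

So $(t,t')\in H$, by (e). The vertical condition follows from (f) in the same way.

Finally, $X$ and $Y$ are finite. Hence $u_a=u_{a'}$ for some $a<a'$ of equal parity, and $v_b=v_{b'}$ for some $b<b'$ of equal parity. Columns $a,a'$ of $F$ coincide, and so do rows $b,b'$. The rectangle between them gives a tiling of a torus. ∎

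The postulate $P$ has the customary form of finitely many entailments implying one more. It uses no iteration, and it does not refer to atoms, clauses or complete formulas.

## 5 Schematic laws of the modal logic

Call a formula of the modal language of [9] *schematically valid* over a class of models if it is valid under every substitution of propositional formulas for its atoms. Holliday, Hoshi and Icard [15] obtained decidability results for the analogous notion in public announcement logic.

Theorem 2 does not apply directly here, because the state at a world need not contain all models of a given formula. The modal language has another resource, however: it quantifies over the ways of forgetting.

**Theorem 3.** *Over each of $\mathsf K$, $\mathsf T$, $\mathsf{K4}$, $\mathsf{K5}$, $\mathsf{S4}$ and $\mathsf{S5}$, schematic validity for uniform forgetting whether is $\Pi^0_1$-complete. Hardness holds with at most three nested forgetting modalities. The same is true for uniform forgetting.*

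*Proof.* The reduction axioms of [9] make ordinary validity decidable over these classes, which gives the upper bound.

Write $[x]$ for $[\ddagger x]$, or throughout for $[\dagger x]$, and $\langle x\rangle$ for its dual. Given a tile system, use the variables of Theorem 2 as atoms. Let $\theta$ be the conjunction of the following formulas, for all indices:
$$\langle x_0\rangle\top,\qquad\langle y_0\rangle\top,\qquad[x_i][y_j]\bigvee_{t\in T}\Diamond t_{ij},$$
$$[x_i]\langle x_{1-i}\rangle\Diamond\mathit{right}_i,\qquad[y_j]\langle y_{1-j}\rangle\Diamond\mathit{up}_j,$$
$$[x_i][x_{1-i}][y_j]\neg(\Diamond\mathit{right}_i\wedge\Diamond t_{ij}\wedge\Diamond t'_{1-i,j})\quad\text{for }(t,t')\notin H,$$
$$[x_i][y_j][y_{1-j}]\neg(\Diamond\mathit{up}_j\wedge\Diamond t_{ij}\wedge\Diamond t'_{i,1-j})\quad\text{for }(t,t')\notin V.$$

Suppose that an instance of $\theta$ holds at a world of any model. A *choice* for $x$ is one of the finitely many terms, or pairs of terms, over which $[x]$ ranges. A choice sends a state $S$ to $S\cup\tau_1S$, or to $S\cup\tau_1S\cup\tau_2S$. These maps are monotone and only enlarge states. So whatever is possible after a sequence of choices remains possible when further choices are inserted into the sequence.

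The first two lines give choices $e_0,e_1,\dots$, with $e_a$ a choice for $x_{a\bmod2}$, such that $\mathit{right}_{a\bmod2}$ is possible after the sequence $(e_a,e_{a+1})$. They give similar choices $d_0,d_1,\dots$ for the $y_j$. Let $F(a,b)$ be the first tile $t$ such that $t_{ij}$ is possible after $(e_a,d_b)$, where $i=a\bmod2$ and $j=b\bmod 2$.

The third line, applied to $(e_a,e_{a+1},d_b)$, gives the horizontal condition. The fourth, applied to $(e_a,d_b,d_{b+1})$, gives the vertical one. There are finitely many choices, so a column and a row repeat, and the system tiles a torus.

Conversely, let $F$ tile $\mathbb Z_n\times\mathbb Z_n$. Take distinct atoms $p^i_a,q^j_b$ for $a,b\in\mathbb Z_n$, and substitute
$$x_i=\bigwedge_ap^i_a,\qquad y_j=\bigwedge_bq^j_b,\qquad t_{ij}=\bigvee_{F(a,b)=t}(\neg p^i_a\wedge\neg q^j_b),$$
$$\mathit{right}_i=\bigvee_a(\neg p^i_a\wedge\neg p^{1-i}_{a+1}),\qquad\mathit{up}_j=\bigvee_b(\neg q^j_b\wedge\neg q^{1-j}_{b+1}).$$
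Evaluate at a single reflexive world where all atoms are true. A choice for $x_i$ selects one atom $p^i_a$ to be falsified, and similarly for $y_j$. For $\ddagger$, the second term makes the whole block true. This changes nothing, since no sequence in $\theta$ uses a block twice.

After any of these sequences, the state consists of the valuations whose false atoms form a subset of the selected ones. Thus $\Diamond\mathit{right}_i$ and $\Diamond\mathit{up}_j$ say that the selected indices are consecutive, and $\Diamond t_{ij}$ says that the selected position carries $t$. Every conjunct of $\theta$ holds.

Hence $\neg\theta$ is schematically valid exactly when the system tiles no torus. ∎

## 6 Other measures of change

One might try to avoid Theorem 2 by losing less than Winslett's erasure does, for instance by counting changed atoms. Any revision or update operator $*$ gives an operator
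$$\kappa\div\pi=\kappa\vee(\kappa*\neg\pi),$$
and each postulate for $\div$ is thereby a postulate for $*$. We recall the standard choices of $\kappa*\chi$, for satisfiable $\kappa$ and $\chi$ (see [8]).

Among pairs $w\models\kappa$ and $v\models\chi$, Dalal keeps those $v$ for which $w\triangle v$ has least size. Satoh keeps those for which it is inclusion-minimal. Forbus and Winslett do the same, respectively, but separately for each $w$. Borgida takes $\kappa\wedge\chi$ if it is satisfiable, and follows Winslett otherwise.

Let $\delta\kappa$ define the valuations that differ from some model of $\kappa$ in at most one atom. All five operators satisfy
$$\kappa\div\kappa\equiv\delta\kappa\qquad\text{for every satisfiable }\kappa.\tag{3}$$
This is trivial if $\kappa$ is a tautology. Otherwise, a change of one atom that falsifies $\kappa$ is minimal in all five senses. Conversely, every pair retained is a minimal change of $w$ into $\neg\kappa$, so undoing any one of its changed atoms restores $\kappa$.

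We show that (3) alone rules out a complete effective list of postulates. The argument uses the fact that a Boolean cube, with its squares filled in, is simply connected. The use of loop contractibility to prove undecidability goes back, in distributed computing, to Gafni and Koutsoupias [11].

Graphs in this section are finite and undirected, and each vertex counts as adjacent to itself. A *graph map* preserves adjacency. In a *cube*, valuations of a finite set of atoms are adjacent if they differ in at most one atom. In a rectangular *grid*, integer points are adjacent if their distance is at most one.

For a graph $\Gamma$, let $|\Gamma|$ be the complex obtained by deleting loops and attaching a disc to every cycle of length 3 or 4. A closed walk is *contractible* if it is null-homotopic in $|\Gamma|$. Equivalently, it can be reduced to its base point by inserting and deleting closed subwalks of length at most 4. The following facts belong to the discrete homotopy theory of [2]. We include a proof.

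**Lemma 5.** *A graph map from a cube sends closed walks to contractible ones. If a closed walk based at $v_0$ is contractible, there is a graph map from a grid whose bottom row is that walk, with entries possibly repeated, and whose other three sides are constantly $v_0$.*

*Proof.* A closed walk in a cube changes each atom an even number of times. It reduces to a point by exchanging consecutive changes of different atoms and cancelling consecutive changes of the same atom. Each exchange crosses a square, whose image is a closed walk of length 4. This proves the first assertion.

For the second, take a sequence of insertions and deletions that contracts the walk. Pad all its walks by repetitions to one sufficiently large length. Two paddings of the same walk are connected by moves $(u,u,v)\leftrightarrow(u,v,v)$. A closed subwalk of length at most 4, padded to length 4, is removed by
$$(u,v,x,y,u)\ \to\ (u,u,y,y,u)\ \to\ (u,u,u,u,u).$$
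Each of these moves is reversible, fixes the endpoints, and replaces every entry by an adjacent vertex. Use the successive walks as the rows of the grid. ∎

We also use the Novikov–Boone theorem in the following form: there is a finitely presented torsion-free group $G$ with a $\Sigma^0_1$-complete word problem. Boone's group for a universal machine is an example [20, Chapter 12]. It is torsion-free because it is built from free groups by free products and HNN extensions.

**Theorem 4.** *If $\div$ satisfies (3), the set of KM-style postulates valid for $\div$ is $\Pi^0_1$-hard. In particular, it is $\Pi^0_1$-complete for each of the operators of Dalal, Satoh, Borgida, Forbus and Winslett.*

*Proof.* By (3), statements $\delta\alpha\models\beta$ and $\beta\models\delta\alpha$ can be expressed in postulates. One uses $\alpha\div\alpha$ in the case $\alpha\not\models\bot$, and $\bot$ in the case $\alpha\models\bot$.

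Fix a finite connected simplicial complex with fundamental group $G$. Subdivide it until every closed edge path of length at most 4 is null-homotopic, and let $\Gamma$ be its graph of vertices and edges. Then $|\Gamma|$ has fundamental group $G$.

From a word $g$ in the generators, compute a closed walk $v_0,\dots,v_\ell=v_0$ representing it. Append $v_{\ell+1}=v_{\ell+2}=v_{\ell+3}=v_0$, and read these indices modulo $L=\ell+4$. Take variables $c_v$, $b_i$ and $d_{i,k}$, for $v\in\Gamma$, $i\in\mathbb Z_L$ and $k\in\mathbb Z_5$. Consider these conditions, for all indices:

- (a) Every valuation satisfies exactly one $c_v$ and, for each $i$, exactly one $d_{i,k}$.
- (b) $\delta c_v\models\bigvee\{c_u:u\text{ is adjacent to }v\}$ and $\delta d_{i,k}\models d_{i,k-1}\vee d_{i,k}\vee d_{i,k+1}$.
- (c) $b_0\not\models\bot$ and $b_i\models c_{v_i}$.
- (d) $b_i\wedge d_{i,k}\models\delta\bigl(b_{i+1}\vee(b_i\wedge d_{i,k+1})\bigr)$.

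We claim that some substitution satisfies them if and only if $g=1$ in $G$. The negation of their conjunction is then a postulate that is valid exactly when $g\ne1$.

Suppose that a substitution satisfies the conditions, and work in the cube on the atoms it uses. By (a) and (b), it defines a graph map $c$ into $\Gamma$, and graph maps $d_i$ into the pentagon $\mathbb Z_5$.

Consider the pairs $(w,i)$ with $w\models b_i$. By (c), there is at least one. By (d), each has a successor $(w',i')$, with $w'$ adjacent to $w$, such that either $i'=i+1$, or $i'=i$ and $d_i(w')=d_i(w)+1$. There are finitely many pairs, so following successors produces a cycle.

The index $i$ cannot be constant along this cycle. Otherwise $d_i$ would send a closed walk in the cube to one winding a positive number of times around the pentagon, contrary to Lemma 5. So the index goes around $\mathbb Z_L$ some number $r\ge1$ of times. By (c), the image of the cycle under $c$ represents $g^r$, up to conjugacy. Lemma 5 gives $g^r=1$. Since $G$ is torsion-free, $g=1$.

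Conversely, suppose $g=1$. Apply Lemma 5 to $v_0,\dots,v_\ell$, obtaining a graph map
$$F:\{0,\dots,m\}\times\{0,\dots,n\}\to\Gamma.$$
By repeating a row or a column, we may assume $m,n\ge2$. Traverse the boundary of the grid counterclockwise from $(0,0)$, and divide its vertices into consecutive non-empty straight segments $B_0,\dots,B_{L-1}$ with $F=v_i$ on $B_i$. The segments $B_0,\dots,B_\ell$ make up the bottom row, and the last three lie on the remaining sides.

On the grid, let $c_v$ hold where $F=v$, and let $b_i$ hold on $B_i$. One of the functions $x,-x,y,-y$ increases by one at each step along $B_i$. Let $d_{i,k}$ hold wherever that function is $k$ modulo 5. Conditions (a)–(d) now hold on the grid, with $\delta$ interpreted by grid adjacency. For (d), use the next vertex of the boundary.

Finally, take $m+n$ atoms. Send a valuation to the grid point $(x,y)$, where $x$ counts its true atoms among the first $m$, and $y$ those among the last $n$. This map is onto. It also sends the valuations adjacent to any $w$ onto the grid points adjacent to the image of $w$. So taking inverse images preserves the Boolean operations, $\delta$ and non-emptiness. The inverse images of the sets just defined give the required substitution.

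This proves hardness. The five operators are computable, so the upper bound follows as in Theorem 2. ∎

## 7 Conclusions

Forgetting a formula by falsifying its prime implicates has an exact description as a contraction of one consistent state, when one retains what survives every choice of clause. Over a finite language it can reproduce every AGM contraction of a consistent theory, with additional atoms doing the work of the plausibility ordering.

Once states given by formulas may be compared, no effective list of postulates is complete. The same holds for every operator between Winslett's erasure and the forgetting of essential atoms, and for the operators of Dalal, Satoh, Borgida and Forbus. This does not conflict with the representation theorems of [16, 17], which describe classes of operators with a free parameter. Nor does it conflict with the axiomatization in [9], whose axioms refer to atoms and clauses.

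Several questions remain open. Theorem 3 uses three nested forgetting modalities, and we have not settled schematic validity for the full modal language at depths one and two. We also do not know whether AGM-style postulates remain decidable when they may mention iterated forgetting from a single state.

## References

[1] C. Alchourrón, P. Gärdenfors and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 1985.

[2] H. Barcelo, X. Kramer, R. Laubenbacher and C. Weaver. Foundations of a connectivity theory for simplicial complexes. *Advances in Applied Mathematics* 26, 2001.

[3] A. Becker, G. Kern-Isberner, K. Sauerwald and C. Beierle. Forgetting formulas and signature elements in epistemic states. arXiv:2108.08603, 2021.

[4] G. Belardinelli and S. Zhang. Belief contraction in dynamic epistemic logic. arXiv:2606.31861, 2026.

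[5] J. Ben-Naim. Lack of finite characterizations for the distance-based revision. *Proceedings of KR*, 2006.

[6] J. Delgrande, Y. Jin and F. J. Pelletier. Compositional belief update. *Journal of Artificial Intelligence Research* 32, 2008.

[7] H. van Ditmarsch, A. Herzig, J. Lang and P. Marquis. Introspective forgetting. *Synthese* 169, 2009.

[8] T. Eiter and G. Gottlob. On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence* 57, 1992.

[9] D. Fernández-Duque, Á. Nepomuceno-Fernández, E. Sarrión-Morrillo, F. Soler-Toscano and F. R. Velázquez-Quesada. Forgetting complex propositions. *Logic Journal of the IGPL* 23(6), 2015. arXiv:1507.01111.

[10] D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

[11] E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing* 28, 1999.

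[12] A. Grove. Two modellings for theory change. *Journal of Philosophical Logic* 17, 1988.

[13] Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 1972.

[14] A. Herzig and O. Rifi. Propositional belief base update and minimal change. *Artificial Intelligence* 115, 1999.

[15] W. Holliday, T. Hoshi and T. Icard. Information dynamics and uniform substitution. *Synthese* 190, 2013.

[16] H. Katsuno and A. Mendelzon. On the difference between updating a knowledge base and revising it. *Proceedings of KR*, 1991.

[17] D. Lehmann, M. Magidor and K. Schlechta. Distance semantics for belief revision. *Journal of Symbolic Logic* 66, 2001.

[18] F. Lin and R. Reiter. Forget it! *AAAI Fall Symposium on Relevance*, 1994.

[19] H. Moulin. Choice functions over a finite set: a summary. *Social Choice and Welfare* 2, 1985.

[20] J. Rotman. *An Introduction to the Theory of Groups*, fourth edition. Springer, 1995.

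[21] M. Winslett. Reasoning about action using a possible models approach. *Proceedings of AAAI*, 1988.
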